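# The point-to-point connection problem – exponent p + o(p) for small integer costs, and a lower bound for pure dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The point-to-point connection problem, or directed Steiner network problem, asks for a cheapest set of arcs linking $p$ prescribed source–destination pairs in a directed network with $n$ nodes. For fixed $p$, the algorithm of Feldman and Ruhl takes about $n^{4p}$ steps. We give a deterministic algorithm with running time $n^{p+o(p)}$ for positive integer costs bounded by a fixed polynomial in $n$. For arbitrary positive costs it gives an approximation scheme with the same exponent. For polynomially bounded integer costs, we also solve the strongly connected Steiner subgraph problem with $p$ terminals in time $n^{o(p)}$. Finally, we show that minimization and addition alone cannot attain the exponent $p+o(p)$. There is a $\delta>0$ such that, for all large $p$, pure dynamic programs need $\Omega(n^{(1+\delta)p})$ operations on some networks, even if every cost is 1 or 2.

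*Keywords:* Point-to-point connection problem; Directed Steiner network; Algebraic algorithms; Dynamic programming; Treewidth

## 1. Introduction

An instance of the point-to-point connection problem consists of a directed network $G=(V,E)$ with $n$ nodes and $m$ arcs, a positive cost on each arc, and pairs of nodes $(s_1,t_1),\dots,(s_p,t_p)$. A *solution* is a subgraph containing a path from $s_i$ to $t_i$ for every $i$, and we seek one of least total cost. When the pairs form a cycle through $p$ terminals, this is the strongly connected Steiner subgraph problem. Throughout, $p$ is fixed. Constant factors may depend on $p$, but the exponent in $n^{O(1)}$ is absolute. We write $\tilde O(W)$ for $W\log^{O(1)}(2W)$.

Li et al. [14] proved the problem NP-hard when $p$ is part of the input and solved the case $p=2$. Natu and Fang [15] observed that an optimal solution for two pairs is a ladder. This reduces that case to a shortest path problem on $V\times V$, solvable in $O(mn+n^2\log n)$ time. They conjectured that a certain dynamic program handles $p$ pairs in $O(n^{3p+2})$ time, and they pointed to the structure of optimal solutions as the key to greater efficiency.

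Feldman and Ruhl [2] proved polynomial solvability for every fixed $p$. Their algorithm takes $O(mn^{4p-2}+n^{4p-1}\log n)$ time, and $O(mn^{2p-3}+n^{2p-2}\log n)$ time in the strongly connected case. These are the best published bounds for general networks and large $p$ that we know of. Feldmann and Marx [3] showed that every minimal solution has cutwidth, and hence treewidth, at most $7p$. Both problems are W[1]-hard in $p$ [7].

The natural target is $n^p$. On an acyclic network one can move $p$ tokens from the sources to the destinations in topological order, in the manner of [4], with one state for each point of $V^p$. The algorithm of Natu and Fang shows that cycles do not enlarge this state space when $p=2$. We ask whether cycles affect the leading term of the exponent in general, and find that the answer depends on the operations allowed.

- For costs in $\{1,\dots,W\}$, the problem can be solved in $\tilde O(W)\,n^{p+o(p)}$ time (Theorem 7). The strongly connected case takes $\tilde O(W)\,n^{o(p)}$ time (Corollary 8).
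- For some $\delta>0$ and all large $p$, minimal solutions can have treewidth at least $(1+\delta)p-1$ (Theorem 11). Consequently, programs built from minimization and addition need $\Omega(n^{(1+\delta)p})$ operations, already for $W=2$ (Theorem 12).

The algorithm moves the tokens across a whole strong component of the solution in one step. Such a component is described by $O(p)$ constraints of bounded size. Chitnis et al. [1] proved a closely related structural fact for strongly connected Steiner subgraphs. The step is a linear map on tables with $n^p$ entries. We write it as a signed sum of $n^{o(p)}$ Kronecker products, each factor of which acts on only $o(p)$ tokens.

This decomposition comes from an identity, Lemma 4, that is strong enough to count the solutions of sparse formulas in subexponential time. Algorithms of that strength, contradicting the Exponential Time Hypothesis, were recently announced by OpenAI and by Anthropic. Kundu et al. [13] give an account, and [8, 13] derive bounds subexponential in $n$ for Steiner problems. Those announcements prompted our search for the identity. We have not seen the original manuscripts, and we claim no priority for Lemma 4, which may overlap with their methods. We prove it in full because we need to apply it to an arbitrary table, which a counting algorithm used as a subroutine does not let us do. The low-rank matrix in its proof is of the kind used by Golovnev and Haviv [6] for generalized Kneser graphs.

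Section 2 treats strongly connected solutions and proves the identity. Section 3 gives the algorithm, Section 4 the lower bound, and Section 5 some remarks.

## 2. Strongly connected solutions

### 2.1. The structure of a minimal solution

A solution is *minimal* if no arc can be deleted from it. Optimal solutions are minimal because costs are positive. Treewidth always refers to the underlying undirected graph. We first build a strongly connected minimal solution out of ladders. All we need about a ladder is that its treewidth is bounded. By [3, Theorem 1.3], a minimal solution for two pairs has treewidth at most 14.

**Lemma 1.** *Let $U$ be a strongly connected minimal solution for pairs $(u_1,v_1),\dots,(u_q,v_q)$ of its nodes. There is a set $D$ of at most $q$ arcs such that $U-D$ has treewidth at most 14.*

**Proof.** We construct strongly connected subgraphs $U_1\subseteq\dots\subseteq U_q$ with $v_1,\dots,v_j\in U_j$. Let $U_1$ be the node $v_1$. If $v_j\in U_{j-1}$, put $U_j=U_{j-1}$.

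Otherwise, contract the nodes of $U_{j-1}$ in $U$ to one node $r$. In the contracted graph take a minimal solution $\Lambda$ for the pairs $(r,v_j)$ and $(v_j,r)$. It is the union of two simple paths, so it is strongly connected, and $r$ has exactly one entering and one leaving arc. Add the arcs of $\Lambda$ to $U_{j-1}$ to obtain $U_j$, and put the arc entering $r$ into $D$. The rest of $\Lambda$ has treewidth at most 14 and meets $U_{j-1}$ in a single node. By induction, $U_j-D$ has treewidth at most 14.

Now add to $U_q$ a forest of arcs leading from all other nodes of $U$ into $U_q$. The result is a solution, so it equals $U$. None of its arcs leaves the node set of $U_q$. Since $U$ is strongly connected, the forest is empty and $U=U_q$. □

**Lemma 2.** *For $U$ as in Lemma 1, there are a node set $X$ containing all $u_i,v_i$ and a partition of the arcs into at most $31q$ pieces such that each piece touches at most 30 nodes of $X$, and every node touched by two pieces is in $X$.*

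**Proof.** Take a rooted binary tree decomposition of $U-D$ with bags of size at most 15. Mark the root. For each $u_i$, each $v_i$ and each end of an arc of $D$, mark one bag containing it. Close the marked set under least common ancestors. At most $8q+2\le10q$ bags are now marked. Let $X$ be their union.

Deleting the marked bags leaves at most $20q$ subtrees, each adjacent to at most two marked bags. Assign every arc of $U-D$ to a bag containing its ends. Form one piece for each marked bag, one for each remaining subtree, and one for each arc of $D$.

The bags containing a given node form a subtree. Hence a node of $X$ that occurs in an unmarked subtree also occurs in an adjacent marked bag, which gives the bound 30. For the same reason, a node touched by two pieces lies in a marked bag. □

### 2.2. A splitting identity

The pieces of Lemma 2 must agree on the nodes they share. We now express such agreement conditions as a short sum of products, starting with a fact about determinants.

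**Lemma 3.** *Let $B+XY$ be a square matrix, where $X$ has $\rho$ columns. Suppose each row and each column of $B+XY$ belongs to one of $s$ fixed owners, and each owner $P$ holds a variable $\alpha_P$. Assume that $B$ vanishes wherever the row and column have different owners. Assume also that the entries of $B$, the rows of $X$ and the columns of $Y$ belonging to $P$ depend only on $\alpha_P$. Then $\det(B+XY)$ is a sum of at most $(s+1)^{2\rho}$ functions of the form $\prod_P g_P(\alpha_P)$.*

**Proof.** We have
$$\det(B+XY)=\det\begin{pmatrix}B&-X\\Y&I\end{pmatrix}.$$
Call the last $\rho$ rows and the last $\rho$ columns *border lines*. Expand over the permutations that use no entry of $B$ between different owners. For each border line, record the owner of the line matched to it, or a dummy owner if that line is also a border line. There are at most $(s+1)^{2\rho}$ records.

Fix a record, and give each border line to its recorded owner. The permutations with this record are the unions of bijections, one for each owner, between that owner's rows and columns, such that only the dummy matches two border lines. If there are any, their total contribution is a product of one determinant per owner, times a sign that depends only on the record. In the determinant of a real owner $P$, the entries between two border lines are replaced by zero. That determinant depends only on $\alpha_P$, and the dummy's determinant is constant. □

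Let $F$ be a loopless directed multigraph with $k$ vertices, and let $b\ge1$. An assignment $\alpha$ gives each edge $e$ two strings in $\{0,1\}^b$: a string $\alpha_e^-$ held by its tail and a string $\alpha_e^+$ held by its head. Put
$$\operatorname{EQ}(\alpha)=\prod_e[\alpha_e^-=\alpha_e^+],$$
where brackets denote an indicator. A function of $\alpha$ is *$\varepsilon$-split* if it has the form $\prod_{P\in\Pi}g_P(\alpha_P)$. Here $\Pi$ partitions the vertices into parts of size at most $\varepsilon k$, the list $\alpha_P$ contains the strings held in $P$, and $g_P$ takes rational values.

**Lemma 4 (Splitting Lemma).** *For every $\Delta$ and $\varepsilon>0$ there is a $k_0$ such that the following holds for each fixed $F$ with $k\ge k_0$ vertices and maximum degree at most $\Delta$. For every $b$, the function $\operatorname{EQ}$ is a sum of $O(2^{\varepsilon bk})$ functions that are $\varepsilon$-split, possibly with different partitions. Each term can be generated, and each value $g_P(\alpha_P)$ computed, in time polynomial in $b$. All these values have a common denominator of length polynomial in $b$.*

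**Proof.** Put $M=\Delta k$, so that $F$ has at most $M/2$ edges. Let $H_2$ be the binary entropy function. Choose, in this order, a positive integer $h$, a rational $\eta\in(0,1/2)$ and a positive integer $r$ such that $\eta r$ is an integer and
$$2^{1-h}\le\varepsilon,\qquad
\Delta\bigl(2H_2(\eta)+2\eta+4\eta\log_2(2^h+1)\bigr)\le\varepsilon,\qquad
2\exp\Bigl(-\frac{\eta^2r}{2h}\Bigr)\le\eta .$$
Put $d=hr$ and $c=\eta r$.

*(Part 1) The partitions.* Label the vertices with strings in $\{0,1\}^d$. The *type* of an edge is the ordered pair of labels of its tail and head. We require that each label occur on at most $2k/2^d$ vertices, and each type on at most $M/4^d$ edges. Under a uniformly random labelling, each of these counts has mean at most half its bound. Its variance is $O(k)$, because the degree is bounded. By Chebyshev's inequality a suitable labelling exists for large $k$, and we fix one.

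Divide the $d$ coordinates into $r$ groups of $h$. For $i=1,\dots,r$, let $\Pi_i$ partition the vertices according to the $i$th group of their labels. It has at most $2^h$ parts, each of size at most $2k/2^h\le\varepsilon k$.

*(Part 2) A decomposition of the identity matrix.* We construct rational matrices $L$ and $S$, indexed by the edges, such that $I=L+S$ and

(i) $\operatorname{rank}L\le\eta M$;

(ii) $S(e,f)=0$ unless the labels of the tail of $e$ and the head of $f$ differ in at most $c$ coordinates.

Number the edges of each type consecutively from 1. Let $x_e$ be the tail label of $e$, and let $D_e$ be the set of coordinates in which its two labels differ. Put two edges in the same *block* if they have the same number, the same set $D_e=D$, the same tail label outside $D$, and tail labels of the same parity. For distinct edges $e,f$ of a block, the Hamming distance $\operatorname{dist}(x_e,x_f)$ is positive and even. For any $e,f$ in the block, the tail label of $e$ and the head label of $f$ are at distance
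$$|D|-\operatorname{dist}(x_e,x_f). \tag{1}$$

Let $L$ vanish between different blocks and on blocks with $|D|\le c$. On every other block put
$$L(e,f)=\prod_{0<j<(|D|-c)/2}\Bigl(1-\frac{\operatorname{dist}(x_e,x_f)}{2j}\Bigr),$$
where $j$ runs over integers. Let $S=I-L$.

On blocks with $|D|\le c$, property (ii) follows from (1). On the other blocks $L(e,e)=1$, and $L(e,f)=0$ whenever $0<\operatorname{dist}(x_e,x_f)<|D|-c$. So $S(e,f)\neq0$ forces $\operatorname{dist}(x_e,x_f)\ge|D|-c$, and (1) again gives (ii).

Within a block with $|D|>c$, each column of $L$ is a polynomial of degree at most $(|D|-c)/2$ in the $|D|$ varying bits of $x_e$. We count multilinear monomials and apply Hoeffding's inequality. The rank of the block is at most
$$\sum_{j\le(|D|-c)/2}\binom{|D|}{j}\le2^{|D|}\exp\Bigl(-\frac{c^2}{2d}\Bigr).$$
For each of the $2^d$ sets $D$ there are at most $(M/4^d)\,2^{d-|D|+1}$ blocks. Hence $\operatorname{rank}L\le2M\exp(-c^2/(2d))\le\eta M$, which is (i).

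*(Part 3) Interpolation.* Let $\operatorname{sep}(e,f)$ be the set of indices $i$ for which $\Pi_i$ separates the tail of $e$ from the head of $f$. Define
$$R_t(e,f)=L(e,f)+S(e,f)\prod_{i\in\operatorname{sep}(e,f)}(1-t/i).$$
Then $R_0=I$, and by (ii) every entry has degree at most $c$ in $t$. For $i=1,\dots,r$, the matrix $R_i-L$ vanishes at $(e,f)$ whenever $i\in\operatorname{sep}(e,f)$.

Let $A_\alpha(t)$ have rows and columns indexed by pairs $(e,\beta)$, where $e$ is an edge and $1\le\beta\le b$. Its entry in row $(e,\beta)$ and column $(f,\beta')$ is
$$R_t(e,f)\,[\beta=\beta']\,[\alpha^-_{e,\beta}=\alpha^+_{f,\beta'}]. \tag{2}$$
The matrix $A_\alpha(0)$ is diagonal, and $\det A_\alpha(0)=\operatorname{EQ}(\alpha)$.

Put $\mu=\lfloor\eta bM\rfloor+1$. The polynomial $\det A_\alpha(t)$ has degree at most $cbM<r\mu$. It is therefore determined by its first $\mu$ Taylor coefficients at the points $1,\dots,r$. Hermite interpolation gives rational linear functionals $\lambda_i$ on $\mathbb Q[\tau]$, independent of $\alpha$ and vanishing on multiples of $\tau^\mu$, such that
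$$\operatorname{EQ}(\alpha)=\sum_{i=1}^r\lambda_i\bigl(\det A_\alpha(i+\tau)\bigr). \tag{3}$$

*(Part 4) Splitting one summand.* Fix $i$ and write $A_\alpha(i+\tau)=A_\alpha(i)+\tau A'_\alpha(\tau)$. The expansion of the determinant of a sum gives
$$\det A_\alpha(i+\tau)\equiv\sum_{|J|=|J'|<\mu}\pm\,\tau^{|J|}\det A'_\alpha(\tau)[J,J']\;\det A_\alpha(i)[\bar J,\bar J']\pmod{\tau^\mu}. \tag{4}$$
Here $J$ is a set of rows, $J'$ is a set of columns, and bars denote complements. There are at most $2^{2H_2(\eta)bM}$ pairs $(J,J')$.

By (2), the first minor in (4) depends on only $2|J|\le2\eta bM$ bits of $\alpha$. Split the term according to the values of these bits. The indicator of each choice is a product over the parts of $\Pi_i$. For a fixed choice, $\tau^{|J|}$ times the first minor is a fixed polynomial, which $\lambda_i$ turns into a constant. The second minor does not involve $\tau$.

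To treat the second minor, let row $(e,\beta)$ be owned by the part containing the tail of $e$. Let column $(f,\beta')$ be owned by the part containing the head of $f$. Write $A_\alpha(i)=B+B'$, where $B$ and $B'$ arise from (2) on replacing $R_i$ by $R_i-L$ and by $L$, respectively. Then $B$ vanishes between different owners.

Factor $L=L_1L_2$ with inner dimension $\operatorname{rank}L$. Then $B'=XY$, where the inner index is a triple $(j,\beta'',a)$ with $1\le j\le\operatorname{rank}L$, $1\le\beta''\le b$ and $a\in\{0,1\}$, and
$$X\bigl((e,\beta),(j,\beta'',a)\bigr)=L_1(e,j)\,[\beta=\beta'']\,[\alpha^-_{e,\beta}=a],$$
$$Y\bigl((j,\beta'',a),(f,\beta')\bigr)=L_2(j,f)\,[\beta'=\beta'']\,[\alpha^+_{f,\beta'}=a].$$
Thus Lemma 3 applies to every square submatrix of $A_\alpha(i)$, with $\rho\le2\eta bM$ and at most $2^h$ owners.

Altogether, (3) becomes a sum of at most
$$r\cdot2^{2H_2(\eta)bM}\cdot2^{2\eta bM}\cdot(2^h+1)^{4\eta bM}\le r\,2^{\varepsilon bk}$$
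terms, each a product over the parts of some $\Pi_i$.

The labelling and the matrices $L_1,L_2,R_t$ do not depend on $b$. The functionals $\lambda_i$ come from one linear system of order $O(b)$. All other quantities are determinants of order $O(b)$ with entries from a fixed finite set of rationals or rational polynomials. This proves the claims about computation and denominators. □

## 3. The point-to-point connection problem with p pairs

In this section the costs lie in $\{1,\dots,W\}$ unless stated otherwise. For a list of node pairs, let $\operatorname{OPT}$ denote the least cost of connecting them. It is $0$ for the empty list and $\infty$ if there is no solution.

A *skeleton* $K$ consists of:

- $31p$ *pieces* $w$, each with a set $X_w$ of at most 30 variables, possibly empty, and a relation $\rho_w\subseteq X_w\times X_w$;
- variables $x_1,y_1,\dots,x_p,y_p$, not necessarily distinct, such that each $(x_i,y_i)$ lies in the reflexive transitive closure of $\bigcup_w\rho_w$.

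Up to renaming variables, the number of skeletons depends only on $p$. For $u,v\in V^p$ define
$$\Phi_K(u,v)=\min_\varphi\sum_w\operatorname{OPT}(\varphi(\rho_w)),$$
where $\varphi$ maps the variables to $V$ with $\varphi(x_i)=u_i$ and $\varphi(y_i)=v_i$ for all $i$. An empty minimum is $\infty$. We regard $\Phi_K(u,v)$ as the price of moving $p$ tokens from $u$ to $v$. A token is kept in place by taking $x_i=y_i$ to be a variable used nowhere else.

The union of optimal solutions for the pieces connects each $u_i$ to $v_i$. Hence
$$\Phi_K(u,v)\ge\operatorname{OPT}\bigl((u_1,v_1),\dots,(u_p,v_p)\bigr). \tag{5}$$

Conversely, suppose that $U$ is a strongly connected minimal solution for some of these pairs, and that $u_i=v_i$ for the others. Apply Lemma 2. Let $X_w$ consist of the nodes of $X$ touched by piece $w$, and let $\rho_w$ record reachability between them within that piece. A path from $u_i$ to $v_i$ breaks at the nodes of $X$ into subpaths that each lie in one piece. So we obtain a skeleton $K$, and the identity assignment shows that
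$$\Phi_K(u,v)\le\operatorname{cost}(U). \tag{6}$$

### 3.1. The recurrence

1. *Value function.* For $v\in V^p$, let $\mathcal F_j(v)$ be the least total price of $j$ moves taking the tokens from $s=(s_1,\dots,s_p)$ to $v$.
2. *Recurrence.* For $j\ge1$,
$$\mathcal F_j(v)=\min_K\ \min_{u\in V^p}\{\mathcal F_{j-1}(u)+\Phi_K(u,v)\}.$$
3. *Boundary condition.* $\mathcal F_0(s)=0$, and $\mathcal F_0(v)=\infty$ for $v\ne s$.
4. *Answer.* Return $\mathcal F_{(p+1)n}(t)$, where $t=(t_1,\dots,t_p)$.

**Lemma 5.** *The answer equals the optimal cost.*

**Proof.** By (5), any sequence of moves from $s$ to $t$ pays for a solution.

Conversely, let $H$ be an optimal solution, the union of paths $P_1,\dots,P_p$. Visit its strong components in topological order. A path that meets a component $U$ does so in one subpath, say from $u_i$ to $v_i$. The component is a minimal solution for these pairs, since otherwise an arc could be deleted from $H$.

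When we visit $U$, the tokens of these paths are at the nodes $u_i$. If $U$ has arcs, move the tokens to the nodes $v_i$. By (6) this costs at most $\operatorname{cost}(U)$. Then, for each arc leaving $U$, move across it all tokens whose paths use it. A skeleton whose only nonempty relation is a single pair does this for at most the cost of the arc.

Each arc of $H$ is paid for once, and there are at most $n+pn$ moves. Any remaining moves keep all tokens in place at no cost. □

### 3.2. An efficient implementation

Evaluated directly, one round of the recurrence involves $n^{2p}$ pairs $(u,v)$. The Splitting Lemma avoids listing them.

**Lemma 6.** *Let $\varepsilon>0$ and let $p$ be sufficiently large in terms of $\varepsilon$. For $j\le(p+1)n$, the table $\mathcal F_j$ can be computed from $\mathcal F_{j-1}$ in $\tilde O(W)\,n^{(1+\varepsilon)p}$ time. A single value $\Phi_K(u,v)$ can be computed in $\tilde O(W)\,n^{\varepsilon p}$ time.*

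**Proof.** It suffices to treat one skeleton $K$. First tabulate the values $\operatorname{OPT}(\varphi(\rho_w))$. Each piece gives at most $n^{30}$ instances with at most 900 pairs. By [2] this takes $n^{O(1)}$ operations on numbers of length $O(\log(nW))$.

Form a multigraph $F$ with $k=32p$ vertices, one for each piece and one for each token. The vertex of token $i$ has the variable set $X_i=\{x_i,y_i\}$. For each variable, list the vertices in which it occurs and join consecutive ones by an edge, directed arbitrarily. The graph has no loops and has maximum degree at most 60.

A *local assignment* chooses a separate map $\varphi_a:X_a\to V$ for each vertex $a$ of $F$. Encode the nodes of $G$ by strings of $b=\lceil\log_2n\rceil$ bits. At each end of an edge, use the value which that vertex gives to the edge's variable. Then $\operatorname{EQ}(\varphi)=1$ exactly when the maps $\varphi_a$ are the restrictions of one map on all variables.

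Let $z$ be an indeterminate, with $z^\infty=0$. Define a matrix indexed by $V^p$:
$$T(u,v)=\sum_{\substack{\varphi\text{ local}\\ \varphi_i(x_i)=u_i,\ \varphi_i(y_i)=v_i\ \forall i}}\operatorname{EQ}(\varphi)\prod_wz^{\operatorname{OPT}(\varphi_w(\rho_w))}. \tag{7}$$
Its entries have nonnegative coefficients, and the lowest exponent in $T(u,v)$ is $\Phi_K(u,v)$. The inner minimum of the recurrence is therefore the lowest exponent in
$$\sum_uz^{\mathcal F_{j-1}(u)}\,T(u,v).$$
So we have to multiply one vector by $T$.

Apply Lemma 4 with $\varepsilon'=\varepsilon/1024$. Since $2^b<2n$, it gives $O(n^{\varepsilon'k})$ terms. Substitute one term $\prod_Pg_P$ for $\operatorname{EQ}$ in (7). Every factor and every summation condition now involves a single part. The resulting matrix is thus a Kronecker product $\bigotimes_PT_P$, where $T_P$ acts on the coordinates of the tokens in $P$. If $P$ contains no token, $T_P$ is a scalar.

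We compute $T_P$ by enumerating the at most $n^{30\varepsilon'k}$ local assignments on $P$. Applying it to a vector indexed by $V^p$, with the other coordinates held fixed, takes $O(n^{p+\varepsilon'k})$ operations. Apply the factors one after another, and add the results over all terms. The number of operations on polynomials is
$$O(n^{p+31\varepsilon'k})=O(n^{p+31\varepsilon p/32}).$$
For a single entry $T(u,v)$ we only multiply one entry from each $T_P$, so $O(n^{31\varepsilon p/32})$ operations suffice.

A move of finite price costs $O(n^2W)$, so all degrees are $O(n^3W)$. After clearing denominators, all coefficients have length polynomial in $\log n$. With fast polynomial multiplication, each operation is carried out exactly in $\tilde O(W)\,n^{O(1)}$ time. For large $p$, the factor $n^{O(1)}$ is at most $n^{\varepsilon p/32}$. □

**Theorem 7.** *For every $\varepsilon>0$ there is a $p_0$ such that the following holds for every fixed $p\ge p_0$. The point-to-point connection problem on directed networks with $p$ pairs and costs in $\{1,\dots,W\}$ can be solved deterministically in $\tilde O(W)\,n^{(1+\varepsilon)p}$ time.*

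**Proof.** By Lemma 5, the optimal cost is found in $(p+1)n$ rounds. To find a solution, go through the arcs and delete each one whose removal leaves the optimal cost unchanged. This takes $O(n^3)$ rounds in all. Now apply Lemma 6 with $\varepsilon/2$. □

**Corollary 8.** *For every $\varepsilon>0$ and every sufficiently large fixed $p$, the strongly connected Steiner subgraph problem with $p$ terminals and costs in $\{1,\dots,W\}$ can be solved deterministically in $\tilde O(W)\,n^{\varepsilon p}$ time.*

**Proof.** Let the pairs form a cycle through the terminals. An optimal solution is then strongly connected, so by (5) and (6) its cost is $\min_K\Phi_K(s,t)$. Use the second assertion of Lemma 6 with $\varepsilon/2$, and recover a solution as above. □

**Corollary 9.** *For every $\varepsilon>0$, every sufficiently large fixed $p$, and arbitrary positive costs, a solution within a factor $1+\gamma$ of optimal can be found with $\tilde O(1/\gamma)\,n^{(1+\varepsilon)p}$ arithmetic operations, for any $0<\gamma\le1$.*

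**Proof.** Try each arc cost $c^*$ as the largest cost in an optimal solution. Delete all costlier arcs, and round the other costs up to multiples of $\gamma c^*/(pn)$. Theorem 7 applies with $\varepsilon/2$ and $W=\lceil pn/\gamma\rceil$. An optimal solution has fewer than $pn$ arcs, so for the right choice of $c^*$ rounding adds at most $\gamma c^*\le\gamma\operatorname{OPT}$ to its cost. Return the cheapest solution found. □

## 4. A lower bound for pure dynamic programming

A *pure dynamic program* for a network and its pairs is a circuit that computes the optimal cost. Its inputs are the arc costs and nonnegative constants, and each gate takes the minimum or the sum of two values [11]. The recurrences proposed in [15] use only these operations. We show that no such program matches Theorem 7.

### 4.1. A minimal solution of large treewidth

The construction sends $p$ paths through a constant number of strong components, each built from an expander. Before and after these components, the paths are mixed by two-node cycles. The mixing is shallow enough to preserve minimality. It is also strong enough that some bag of any tree decomposition must pay for one of the expanders on top of the $p$ paths.

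We use two standard families of graphs.

(E1) *For each $\varepsilon>0$ there is a $d$ such that, for any prescribed girth and all large even $p$, some graph $\Gamma$ on $p$ vertices has at least that girth and the following properties. It is the union of $d$ disjoint perfect matchings. Any two disjoint sets of at least $\varepsilon p$ vertices are joined by an edge. Every vertex set $Y$ satisfies $|N(Y)|\ge\min\{7|Y|,p/2\}$.*

Here $N(Y)$ is the set of vertices with a neighbour in $Y$. For the union of $d$ random perfect matchings, all nontrivial eigenvalues have absolute value at most $2\sqrt d$ with probability tending to one [5]. The girth condition holds with probability bounded away from zero [16]. For large $d$, the two expansion properties follow from the expander mixing lemma and Tanner's bound [9].

(E2) *There is a $C\ge1$ such that, for every large $q$, there is a strongly connected digraph $J$ with $q$ marked nodes and the following properties. Marked nodes have in-degree and out-degree one, and every arc meets a marked node. If a set $A$ contains at most half the marked nodes, and $Z$ contains all neighbours of $A$ outside $A$, then $A\cup Z$ contains at most $C|Z|$ marked nodes.*

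To obtain $J$, give a 4-regular expander on $\lfloor q/2\rfloor$ vertices an Eulerian orientation. Subdivide each arc by a marked node, using two on one arc if $q$ is odd. The underlying graph still has bounded degree and edge expansion bounded away from zero, which gives the last property.

Fix $C$ from (E2). Next choose a small $\varepsilon\le1/(384C)$, then $d$ from (E1), and then a large integer $r$. The further requirements on $\varepsilon$ and $r$ appear in the next proof. Put
$$D=rd,\qquad k=8d^{4D+1},\qquad\delta=\frac1{32Ck}.$$
Let $p$ be large and even, and take $\Gamma$ with girth greater than $4D$.

**Lemma 10.** *The vertices of $\Gamma$ can be coloured with $k$ colours so that:*

(a) *distinct vertices at distance at most $4D$ have different colours;*

(b) *each colour is used at least $p/(4k)$ times;*

(c) *whenever $\delta p\le\ell\le3\varepsilon p$, $|Y_0|=\ell$, $|B|\le5\ell$ and $Y_i=N(Y_{i-1})\setminus B$ for $1\le i\le r$, every set of at least $k/4$ colours appears on more than $3C\ell$ vertices of $Y_r$.*

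**Proof.** Colour the vertices one at a time, choosing uniformly among the colours that (a) allows. At most $k/8$ colours are ever forbidden.

A colour used fewer than $p/(4k)$ times is forbidden at no more than $p/32$ vertices. At each other vertex it is chosen with conditional probability at least $1/k$. By Chernoff's bound, (b) holds with probability tending to one.

For (c), expansion gives $|Y_i|\ge\min\{7|Y_{i-1}|,p/2\}-5\ell$. By induction,
$$|Y_r|\ge\nu:=\min\{2^r\ell,\ p/4\}.$$
We choose the constants so that $\nu\ge448\,C\ell\ln(ep/\ell)$ throughout the range of $\ell$. For the term $p/4$, it suffices to take $\varepsilon$ small in terms of $C$. For the term $2^r\ell$, it suffices to take $r$ large, because $\ln(ep/\ell)\le\ln(e/\delta)$ grows only linearly with $r$.

Fix $Y_0$, $B$ and a set of at least $k/4$ colours. Each vertex receives one of these colours with conditional probability at least $1/8$. The probability that at most $\nu/16$ vertices of $Y_r$ do so is at most $e^{-\nu/64}\le(ep/\ell)^{-7\ell}$. Note that $\nu/16\ge3C\ell$. For each $\ell$ there are at most $(ep/\ell)^{6\ell}$ choices of $(Y_0,B)$. So (c) fails with probability at most $p2^ke^{-\delta p}$, which tends to zero. □

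**Theorem 11.** *There is a $\delta>0$ such that, for every sufficiently large $p$, some minimal solution $H$ for $p$ pairs has a bag of size at least $(1+\delta)p$ in every tree decomposition. Its sources and destinations are distinct nodes of degree one.*

**Proof.** It suffices to treat even $p$. For odd $p$, add an isolated arc as a further pair and decrease $\delta$.

*(Part 1) Construction.* Let $M_1,\dots,M_{2D}$ list the $d$ matchings cyclically, each regarded as an involution. The graph $H$ consists of:

- nodes $(v,j)$ for $v\in\Gamma$ and $0\le j\le2D+1$, with arcs $(v,j)\to(v,j+1)$ for $0\le j\le 2D$, $j\ne D$;
- arcs $(v,j)\to(M_jv,j)$ for $1\le j\le2D$, which form two-node cycles;
- for each colour, a digraph $J$ from (E2), with a marked node $z_v$ for each vertex $v$ of that colour;
- for each $v$, new nodes $a_v,b_v$ and a triangle $z_v\to a_v\to b_v\to z_v$;
- arcs $(v,D)\to a_v$ and $b_{\sigma v}\to(v,D+1)$, where $\sigma$ is a colour-preserving permutation without fixed points.

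For each $v_0\in\Gamma$, put $v_j=M_jv_{j-1}$ and require a path from $(v_0,0)$ to $(v_{2D},2D+1)$. Such a path exists. It follows the walk $v_0,\dots,v_{2D}$ and passes from $a_{v_D}$ to $b_{\sigma v_D}$ through $J$.

*(Part 2) Minimality.* Consider any simple path for this pair. It leaves layer $D$ at some $(v,D)$ and enters layer $D+1$ at some $(v',D+1)$, where $v$ and $v'$ have the same colour. It uses at most one arc inside each layer. So $v$ is within distance $D$ of $v_0$, and $v'$ is within distance $D$ of $v_{2D}$. Thus $v$ and $v'$ are within distance $4D$, and (a) gives $v=v'$.

The path therefore projects to a walk of at most $2D$ steps from $v_0$ to $v_{2D}$. The walk $v_0,\dots,v_{2D}$ does not backtrack and the girth exceeds $4D$, so the two walks coincide. In particular, the path is forced within the layers, and $v=v_D$.

Between the two halves, the path must use $a_v\to b_v\to z_v$ and the arc of $J$ leaving $z_v$. It must also use the arc of $J$ entering $z_{\sigma v}$, and $z_{\sigma v}\to a_{\sigma v}$. As $v_0$ varies, each $v_j$ runs through all vertices of $\Gamma$. Hence every arc of $H$ is forced for some pair.

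*(Part 3) Choice of a bag.* Delete the sources and destinations. Divide the layers $1,\dots,2D$ into $2r$ consecutive groups of $d$, and contract the arcs $(v,j)\to(v,j+1)$ within each group. The resulting minor contains copies $\Gamma_1,\dots,\Gamma_{2r}$ of $\Gamma$.

It also contains $p$ disjoint paths, which we call *tracks*. The track of $v$ visits $v$ in $\Gamma_1,\dots,\Gamma_r$, then $a_v$ and $b_v$, and then $\sigma^{-1}v$ in the remaining copies. Tracks are disjoint from the graphs $J$. Since $\sigma$ preserves colours, each track has one colour, and the two halves play symmetric roles.

Suppose this minor has a tree decomposition with all bags smaller than $(1+\delta)p$. A *branch* at a tree node is a component left by deleting that node. It *holds* the vertices that occur in its bags but not in the bag of the deleted node.

Some tree node $x$ has a bag that misses fewer than $3\varepsilon p$ vertices of $\Gamma_1$. Indeed, by (E1) each tree edge has a side to which fewer than $\varepsilon p$ vertices of $\Gamma_1$ are confined. Direct the edge away from such a side, and let $x$ be a sink. Each branch at $x$ holds fewer than $\varepsilon p$ vertices of $\Gamma_1$. If together they held at least $3\varepsilon p$, we could group them into two nonadjacent sets of size at least $\varepsilon p$, contrary to (E1). Choose $y$ in the same way for $\Gamma_{2r}$.

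For each colour, choose a tree node at which every branch holds at most half the marked nodes of that colour. Project these $k$ tree nodes onto the path from $x$ to $y$, and let $t$ be a median projection. Call a colour *central* if it projects to $t$, and *early* if it projects before $t$. At least one colour is central. At least $k/2$ colours project to $t$ or before it, and at least $k/2$ to $t$ or after it.

Let $Z$ be the bag at $t$. Let $L$ and $R$ be the sets held by the branches at $t$ containing $x$ and $y$, respectively. We take $L=\emptyset$ if $t=x$, and $R=\emptyset$ if $t=y$. Let $O$ contain all other vertices outside $Z$. No edge joins two of the sets $L,R,O$.

*(Part 4) Counting.* Let $\ell$ tracks start outside $L\cup Z$, and let $\ell'$ tracks end outside $R\cup Z$. Both numbers are less than $3\varepsilon p$, and by symmetry we assume $\ell\ge\ell'$. Let $g$ tracks meet $Z$ at least twice, and let $f$ vertices of $Z$ lie in the graphs $J$. A track that misses $Z$ is counted by $\ell$ or by $\ell'$. Hence $|Z|\ge p-2\ell+g+f$, so
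$$g+f<2\ell+\delta p. \tag{8}$$

Call a track *regular* if it starts in $L\cup Z$, ends in $R\cup Z$, and meets $Z$ exactly once. It lies in $L$ before that meeting and in $R$ after it. At most $2\ell+g$ tracks are irregular.

For an early or central colour, $R$ is held by a single branch at the tree node chosen for that colour. So $R$ contains at most half its marked nodes. By (E2),
$$R\cup Z\text{ contains at most }Cf\text{ marked nodes of early or central colours.} \tag{9}$$
Likewise, $L\cup Z$ contains at most $Cf$ marked nodes of central colours.

On a regular track, one of $a_v,b_v$ lies in $L\cup R$, so $z_v\notin O$. By (8), the number of tracks with central colours is therefore at most
$$2Cf+2\ell+g\le6C\ell+2C\delta p.$$
One central colour already has at least $p/(4k)=8C\delta p$ tracks. It follows that $\ell\ge\delta p$.

Now (8) gives $g+f<3\ell$, so at most $5\ell$ tracks are irregular. The central colours have at most $8C\ell<24C\varepsilon p\le p/16$ tracks. By (b) there are at most $k/4$ central colours, and hence at least $k/4$ early colours.

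Let $Y_0$ be the set of vertices of $\Gamma$ whose tracks start outside $L\cup Z$. Let $B$ be the set of vertices with irregular tracks, and define $Y_i$ as in (c). We claim that for $1\le i\le r$ and $v\in Y_i$, the track of $v$ lies in $R$ after $\Gamma_i$. Indeed, $v$ has a neighbour in $Y_{i-1}$. That neighbour's copy in $\Gamma_i$ is outside $L\cup Z$, by definition if $i=1$ and by induction otherwise. So the copy of $v$ in $\Gamma_i$ is not in $L$. Since the track of $v$ is regular, the claim follows.

For $v\in Y_r$ we thus have $a_v\in R$, and hence $z_v\in R\cup Z$. By (9), at most $Cf<3C\ell$ vertices of $Y_r$ have early colours. This contradicts (c). □

### 4.2. The size of a pure dynamic program

The passage from treewidth to circuit size follows the parse-tree method of Jerrum and Snir [10], as used by Komarath et al. [12] for homomorphism polynomials.

**Theorem 12.** *There is a $\delta>0$ such that the following holds for every sufficiently large fixed $p$. There are arbitrarily large networks with $n$ nodes and $p$ pairs on which every pure dynamic program has $\Omega(n^{(1+\delta)p})$ gates. This holds even if the program need only be correct for costs in $\{1,2\}$.*

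**Proof.** Take $H$ from Theorem 11, and call its sources and destinations *terminals*. Replace each other node by an arc, whose tail receives the old entering arcs and whose head emits the old leaving arcs. This preserves minimality and does not decrease treewidth. We keep the name $H$ and let $h$ be its number of arcs. Each nonterminal now has in-degree one or out-degree one.

Form $G$ by replacing each nonterminal with $N$ copies, and each arc with all arcs between the copies of its ends. Then $n=\Theta(N)$. A choice $\varphi$ of one copy of each nonterminal gives a solution $H_\varphi$.

Every solution in $G$ projects to a solution in $H$, so it contains a copy of each arc of $H$. If it has exactly $h$ arcs, then each arc lies on a source–destination path. By the degree condition, all its arcs at a given nonterminal then use the same copy of that node. So the solutions with $h$ arcs are precisely the graphs $H_\varphi$.

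A *parse tree* is obtained by unfolding the circuit from its output, keeping both inputs of each addition and one input of each minimization. The circuit computes the minimum, over all parse trees, of the sum of the leaves.

Give cost 1 to the arcs of $H_\varphi$ and cost 2 to all others. Some parse tree $T_\varphi$ has value $h$. It contains no arc outside $H_\varphi$, since its value would then fall below the optimum $h$ when all costs are 1. It contains every arc of $H_\varphi$, since raising the cost of that arc to 2 raises the optimum. So its leaves are the arcs of $H_\varphi$, once each, and possibly some zero constants.

Place each node of $H$ in all bags of the smallest subtree of $T_\varphi$ that joins its incident arcs. This is a tree decomposition of $H$. Leaves have bags of size at most two, and the bag of a minimization is contained in that of its child. Hence some addition has a bag of size at least $(1+\delta)p$. Let $E_1,E_2$ be the sets of arcs of $H$ below its two inputs, and let $E_3$ be the rest. The bag consists of the nodes incident with at least two of these sets. None of them is a terminal.

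Suppose that $\varphi$ and $\psi$ lead to the same gate and the same sets $E_1,E_2$. In $T_\varphi$, replace the subtree at the first input of that gate by the corresponding subtree of $T_\psi$. The new parse tree has one copy of each arc of $H$. Give these copies cost 1 and all other arcs cost 2. The circuit then outputs at most $h$, so the copies form a solution. Thus $\varphi$ and $\psi$ agree at every node incident with both $E_1$ and its complement. The same holds for $E_2$, so they agree on the whole bag.

Each choice of a gate and of $(E_1,E_2)$ therefore serves at most a fraction $N^{-(1+\delta)p}$ of all $\varphi$. The circuit has at least $3^{-h}N^{(1+\delta)p}$ gates. □

## 5. Remarks

1. For large $p$ and polynomially bounded integer costs, Theorem 7 improves on the bound of [2] and on the running time conjectured in [15]. It uses a different recurrence and makes no claim about the one conjectured there.

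2. Theorems 7 and 12 apply to the same instances, those with costs 1 and 2. For large $p$, the algorithm is therefore faster in the worst case than every pure dynamic program by a factor $n^{\Omega(p)}$. Cancellation enters only through Lemma 4.

3. The results concern the exponent as $p$ grows. The thresholds on $p$ are very large and $\delta$ is very small. We obtain no improvement for three or four pairs.

4. For costs written in binary, the exact algorithm is only pseudopolynomial. We do not know whether the factor $\tilde O(W)$ can be replaced by a polynomial in $\log W$.

5. We have not shown that the leading term $p$ is optimal among all algorithms. Corollary 8 does not extend directly to arbitrary pairs, because Lemma 2 fails without strong connectivity. For example, the rows and columns of a directed $k\times k$ grid form a minimal solution for $2k$ pairs with about $k^2$ branching nodes. By Theorem 7, for small integer costs the next question is whether the leading term can be lowered even on acyclic networks.
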